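\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\tO}{\widetilde O}
\newcommand{\bPhi}{\overline\Phi}

\begin{document}

\title{Collapse, Chaos and Unraveling:\\ Three Thresholds in Matching Markets with Late Entrants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-period assortative market of Du and Livne, in which $n$ men and $n$ women may contract early or wait for $k$ entrants on each side. Types have positive Lipschitz densities on compact intervals. We find three thresholds, none of which depends on these densities. First, binding contracts signed one at a time by myopic pairs can make the early market \emph{collapse}. With high probability, if $k=1$ and pairs sign in random order, almost everyone leaves. Some order has this effect whenever $k\le n^{4/3-\epsilon}$, and no order removes a positive fraction when $k\ge n^{4/3+\epsilon}$. Second, if $k/n\to\infty$, a pairwise stable early matching exists with probability $\exp(-c_*n^4/k^{5/2})+o(1)$, for an explicit constant $c_*$. Thus \emph{chaos} ends at $k\asymp n^{8/5}$. Third, for $n^{8/5+\epsilon}\le k\le n^{2-\epsilon}$ the stable early matching is unique with high probability, and we find its asymptotic size. For $k\ge n^{2+\epsilon}$ it is empty.
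\end{abstract}

\section{Introduction}

Clearinghouses in entry-level labor markets are vulnerable to early contracting, and in some cases participation has eroded until the clearinghouse was abandoned \citep{RX}. \citet{DL10} showed that very little is needed to create the incentive. In their model $n$ incumbents on each side may pair off now, or wait for an assortative match that will include $k$ unknown entrants on each side. For fixed $k$ and large $n$, an equally ranked couple wants to leave with probability close to one quarter. For $k=1$ the market is also \emph{chaotic} with high probability, meaning that no set of early contracts is pairwise stable.

Du and Livne read these results as a warning that the clearinghouse will not survive. Their theorems, however, describe only the first round of departures and the absence of a stable outcome. Do the first departures lead to others, until almost nobody is left? And if a little uncertainty is so disruptive, is there any amount of it under which the market is orderly?

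We answer these questions by letting $k$ vary with $n$. Throughout, types have positive Lipschitz densities on compact intervals, and $\epsilon>0$ is fixed.

Our first result concerns \emph{collapse}. Suppose that contracts are binding and are signed one at a time, each by two agents who gain given the contracts signed so far. If $k=1$ and the order is random, then with high probability all but a vanishing fraction of the incumbents leave. In the setting of Du and Livne, the initial quarter therefore grows into the whole market. For general $k$ we locate the threshold at which this becomes impossible. With high probability some order of signing removes almost everyone if $k\le n^{4/3-\epsilon}$, and every order removes almost nobody if $k\ge n^{4/3+\epsilon}$.

Our second result concerns chaos. It survives even when the incumbents are a vanishing share of the final market. If $k/n\to\infty$, the probability that a stable early matching exists is
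\[
\exp\left(-c_*\,n^4/k^{5/2}\right)+o(1),\qquad c_*\approx0.086,
\]
with the same constant for all type distributions. In this regime the market is chaotic for $k\ll n^{8/5}$ and has a stable outcome for $k\gg n^{8/5}$.

Our third result describes that outcome. For $n^{8/5+\epsilon}\le k\le n^{2-\epsilon}$ it is unique with high probability and has about $0.20\,(n^2/k)^{5/4}$ contracts. For $k\ge n^{2+\epsilon}$ everybody waits.

A designer may prefer to fix the final size $N=n+k$ and ask how many participants can safely be visible in advance. Early contracts appear at about $N^{1/2}$ such participants, stable outcomes disappear at about $N^{5/8}$, and collapse of the early market becomes possible at about $N^{3/4}$.

The closest work is \citet{DL10} and its sequel, \citet{DL16}, which shows that flexible transfers remove the incentive to contract early. The instability results of both papers concern few entrants. We take from them the model, the stability notion, the local description of incentives for $k=1$, and the two-couple cycle recalled in Section~\ref{sec:small}. To our knowledge, neither collapse nor any of the three thresholds has been established before.

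\citet{LR} and \citet{LS} explain early contracts as insurance. In \citet{OS} the incentive depends on the curvature of the map from ability to placement. The force studied here comes instead from the random spacing of finitely many incumbents, and curvature does not affect our limits. \citet{EP} show that early offers can provoke further early offers in equilibrium, in a game with private types. Our cascades have a similar feedback, but incumbents' types are public and behavior is myopic. \citet{RV} prove that random resolution of blocking pairs leads to stability when matches can be broken, whereas our contracts cannot be. \citet{Doval} obtains existence in dynamic markets under a different stability notion, and \citet{Yenmez} studies the subsidy needed to deter early contracts when there are transfers.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:small} illustrates the forces in small markets. Sections~\ref{sec:collapse}, \ref{sec:chaos} and~\ref{sec:unraveling} treat collapse, chaos and unraveling. Section~\ref{sec:conclusion} concludes, and the Appendix completes the proofs.

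\section{The Basic Model}\label{sec:model}

\paragraph{Players} There are $n$ incumbent men and $n$ incumbent women, whose types are public in period one. In period two they are joined by $k=k(n)\ge1$ entrants on each side. All types are independent, with distribution $F$ for men and $G$ for women. Each distribution is supported on a compact interval, on which it has a positive Lipschitz density. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one.

\paragraph{Preferences} Each agent maximizes the expected type of his or her partner. Waiting is costless and there are no transfers.

\paragraph{Game Order} Two incumbents may sign a contract in period one and leave. Those who remain are matched assortatively in period two, together with the entrants.

A \emph{market} consists of equally many incumbent men and women. A pair of them \emph{blocks} in that market if each strictly prefers the other to waiting, given that the whole of that market waits. An \emph{early matching} $\mu$ is a set of disjoint man--woman pairs of incumbents. We write $\M$ for the full market and $\M-\mu$ for what remains after $\mu$ leaves.

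\begin{definition}[\citealp{DL10}]
An early matching $\mu$ is \emph{pairwise stable} if every $e\in\mu$ blocks in $\M-(\mu\setminus\{e\})$ and no pair blocks in $\M-\mu$. A realization of the incumbents' types is \emph{chaotic} if no such $\mu$ exists.
\end{definition}

\begin{definition}
A \emph{cascade} of length $L$ is a sequence of pairs $e_1,\dots,e_L$ in which each $e_i$ blocks in $\M-\{e_1,\dots,e_{i-1}\}$. It is \emph{ascending} if the types increase along it on both sides. The \emph{random cascade} repeatedly removes a uniformly chosen blocking pair until there is none.
\end{definition}

\paragraph{Comments on Generality} Contracts may join agents of any two ranks. Applying a $C^2$ utility function with positive derivative to the partner's type merely changes $F$ or $G$, so our results allow any such attitude to risk that is common to a side. Cascades are myopic: signers take past contracts into account but do not forecast later ones. They describe an adjustment process, and we do not claim that they are equilibria.

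\section{Collapse and Chaos in Small Markets}\label{sec:small}

Let $k=1$. An agent can then lose at most one rank by waiting, so only equally ranked couples can block. Let $(m,w)$ be such a couple, and let $w_-<w<w_+$ be the neighboring women in the market, with the ends of the support standing in for missing neighbors. \citet{DL10} show that the man prefers to sign exactly when
\begin{equation}\label{eq:DL}
(1-F(m))\int_{w_-}^{w}G(z)\,dz>F(m)\int_w^{w_+}(1-G(z))\,dz .
\end{equation}
The woman's condition is symmetric. A departure below a couple makes waiting worse for it, and a departure above makes waiting better.

Take uniform types on $[0,1]$ and four couples with $m_i=w_i=0.30,\ 0.35,\ 0.45,\ 0.60$. By \eqref{eq:DL}, only the lowest couple blocks. Once it has left, the second blocks, then the third, and then the fourth. This is a collapse.

The same externality produces chaos. In the example of Du and Livne, with two couples at $2/5$ and $3/5$, the lower couple wants to leave exactly when the upper one stays. The upper couple wants to leave exactly when the lower one leaves. No arrangement satisfies both.

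\section{Collapse}\label{sec:collapse}

\begin{theorem}\label{thm:collapse}
Fix $\epsilon,\delta>0$. Each of the following holds with high probability.
\begin{enumerate}
\item If $k=1$, the random cascade has length at least $(1-\delta)n$.
\item If $1\le k\le n^{4/3-\epsilon}$, some ascending cascade has length at least $(1-\delta)n$.
\item If $k\ge n^{4/3+\epsilon}$, every cascade has length at most $\delta n$.
\end{enumerate}
\end{theorem}

Here is the intuition for the exponent. When $k\gg n$, final ranks are uncertain by about $\sqrt k$, and a window of that many ranks holds about $\lambda=n/\sqrt k$ incumbents. A contract lowers the value of waiting by about one rank for the incumbents in the window above it. Each of them acquires a new acceptable partner with probability of order $n/k$. One contract thus prompts about $n^2/k^{3/2}$ others, and this number crosses one at $k=n^{4/3}$.

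Parts (2) and (3) are proved in the Appendix. Part (1) needs a different argument, since under random order the couples ahead of a growing gap are also leaving.

\subsection{Proof of Theorem~\ref{thm:collapse}, Part (1)}

{\bf Step 1. An infinite market.} Give each couple an independent Poisson clock of rate one, and let it leave if it blocks when its clock rings. The sequence of departures is the random cascade.

Consider also couples $(m_i,w_i)$, $i\in\mathbb Z$, with such clocks and with independent standard exponential gaps $m_i-m_{i-1}$ and $w_i-w_{i-1}$. When its clock rings, a couple leaves if, on both sides, its nearest remaining neighbor below is farther away than its nearest remaining neighbor above. Up to any time $\tau$, the couples whose clocks have not rung cut the line into finite pieces that evolve separately. So the process is well defined, and it is stationary and ergodic under shifts of the index. Let $q_\tau$ be the probability that couple $0$ remains at time $\tau$.

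Fix $p\in(0,1)$. Near rank $\lfloor np\rfloor$ in the finite market, the rescaled gaps converge to independent exponentials, and \eqref{eq:DL} becomes the comparison of distances just described. The state of that couple at time $\tau$ depends on finitely many comparisons between the two nearest silent clocks, and ties have probability zero in the limit. Its probability of remaining therefore tends to $q_\tau$. Integrating over $p$, so does the expected fraction of couples remaining at time $\tau$. It suffices to show that $q=\lim_{\tau\to\infty}q_\tau$ is zero.

\medskip\noindent{\bf Step 2. Survivors would be closely spaced.} Suppose $q>0$, and call a couple that never leaves a survivor. By ergodicity survivors have density $q$. Thus the first survivor $s(i)$ strictly above $i$ satisfies $s(i)/i\to1$ as $i\to\infty$. By the law of large numbers, $w_{s(i)}-w_i=o(i)$ while $w_i-w_0\sim i$, and likewise for men. Hence there is a constant $H$ such that, with positive probability,
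\begin{equation}\label{eq:H}
w_{s(i)}-w_i<H+w_i-w_0\quad\text{and}\quad m_{s(i)}-m_i<H+m_i-m_0\qquad\text{for all }i\ge0 .
\end{equation}

\medskip\noindent{\bf Step 3. One wider gap removes them all.} We use a local modification, as in the finite-energy arguments of percolation theory \citep{BK}. Add $H$ to both gaps between couples $-1$ and $0$, and keep the clocks. Let $i(t)$ be the lowest nonnegative index remaining at time $t$ in the modified process. We claim that on the event \eqref{eq:H}, the two processes agree at all indices $\ge i(t)$, and that couple $i(t)$ leaves the modified process at its next ring.

Argue by induction over the rings between index $0$ and a silent clock. A couple above $i(t)$ has the same neighbors at the same distances in both processes, so it acts in the same way. For $i=i(t)$, the distance to the woman below is at least $H+w_i-w_0$. The distance to the woman above is at most $w_{s(i)}-w_i$, because $s(i)$ is present in both processes. The same holds for men, so $i$ leaves by \eqref{eq:H}. This proves the claim.

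Thus, with positive probability, the modified process has no survivor of nonnegative index. The law of the modified gaps has density at most $e^{2H}$ with respect to the original law. So the original process also has this property with positive probability, although its survivors almost surely have density $q>0$. This contradiction gives $q=0$. \qed

\section{Chaos}\label{sec:chaos}

Let $\Phi$ and $\phi$ be the standard normal distribution and density, and let $\bPhi=1-\Phi$. Define
\[
K(t)=\ind\{t>0\}-\Phi(t),\qquad v_0=\int_{\mathbb R}K^2=\frac{\sqrt2-1}{\sqrt\pi},\qquad
\gamma(t)=\frac1{v_0}\int_{\mathbb R}K(s)K(s+t)\,ds,
\]
\[
c_0=\int_0^\infty\bPhi(t)^2\Big(1+\frac2\pi\arcsin\gamma(t)\Big)dt,\qquad c_*=\frac{\pi\sqrt2}{8}\,c_0\approx0.086 .
\]

\begin{theorem}\label{thm:chaos}
Suppose that $k/n\to\infty$. Then
\[
\Pr(\text{a pairwise stable early matching exists})=\exp\left(-c_*\frac{n^4}{k^{5/2}}\right)+o(1).
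\]
\end{theorem}

In particular, chaos and collapse are distinct. For $n^{4/3+\epsilon}\le k\ll n^{8/5}$, with high probability no stable outcome exists, and yet every cascade leaves almost all incumbents in place.

\subsection{Roadmap to the Proof of Theorem~\ref{thm:chaos}}

{\bf Step 1. Gains.} Measured in ranks, the joint gain of a pair from signing is approximately the number of incumbents just above it minus the number just below, weighted by $|K|$. This is close to a Gaussian variable of order $\sqrt\lambda$. The difference between the two partners' expected ranks determines how the gain is divided (Lemma~\ref{lem:gain}).

\medskip\noindent{\bf Step 2. Candidates.} A large set of contracts might sustain itself even though few of its pairs block in $\M$. We exclude this by a contraction argument, which confines all stable matchings at once to a short list of candidate pairs (Lemma~\ref{lem:local}).

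\medskip\noindent{\bf Step 3. Cycles.} Near the threshold the candidates form clusters of one or two that hardly affect each other. The only obstruction is then the two-couple cycle of Section~\ref{sec:small} (Lemma~\ref{lem:cluster}). About $\lambda^2$ pairs are within one rank of indifference, and a cycle needs two of them in the same one of $\sqrt k$ windows. This suggests $\lambda^4/\sqrt k=n^4/k^{5/2}$ cycles, and we prove a Poisson limit for their number.

\medskip\noindent{\bf Step 4. Below the threshold.} If $n\ll k\ll n^{8/5}$, the middle of the market may be too crowded for this analysis. Ranks are less uncertain near the bottom, however. We apply Steps 1--3 to a bottom segment whose expected number of cycles is an arbitrarily large constant.

\section{Unraveling}\label{sec:unraveling}

Beyond the chaos threshold, pairwise stability makes a definite prediction. Let
\[
c_u=\sqrt{v_0/\pi}\int_0^1\big(2p(1-p)\big)^{1/4}dp\approx0.20 .
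\]

\begin{theorem}\label{thm:unraveling}
Fix $\epsilon>0$.
\begin{enumerate}
\item If $n^{8/5+\epsilon}\le k\le n^{2-\epsilon}$, then with high probability there is exactly one pairwise stable early matching. Its number of pairs, divided by $(n^2/k)^{5/4}$, tends to $c_u$ in probability.
\item If $k\ge n^{2+\epsilon}$, then with high probability the empty matching is the unique pairwise stable early matching.
\end{enumerate}
\end{theorem}

The count in part (1) is the same for risk-averse and risk-loving agents. The premium for risk is worth only a bounded number of ranks, while the uneven spacing of the incumbents is worth about $\sqrt\lambda$ ranks.

\section{Conclusion}\label{sec:conclusion}

Unraveling, chaos and collapse come from one externality, but they have three different thresholds. A single pair of entrants suffices for myopic contracting to empty the market. Much more entry restores order, because it leaves few incumbents close enough in rank to strike a deal.

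Our results have three main limits. Collapse under random order is proved only for $k=1$. Theorem~\ref{thm:chaos} does not address $k=O(n)$. Finally, we do not determine how far a cascade would run among agents who foresee it.

\section{Appendix}

\subsection{Preliminaries}

Put $N=n+k$ and $\rho=n/N$. The \emph{position} of a man is $x=NF(m)$ and that of a woman is $y=NG(w)$. Her type is $\psi(y)=G^{-1}(y/N)$, where $\psi'\asymp1/N$ and $\log\psi'$ is $O(1/N)$-Lipschitz. Every statement about men has a counterpart for women, which we use freely. Positive constants $c,C$ may change from line to line.

In a given market, let $A(z),B(z)$ count the incumbent men and women at positions $\le z$. Let $a(z),b(z)$ count the entrants in the same way. Define
\[
R(x)=A(x)+(1-\rho)x,\qquad S(y)=B(y)+(1-\rho)y,\qquad \Delta(x,y)=S(y)-R(x),
\]
and $\sigma(z)^2=2k(z/N)(1-z/N)$. Then $R$ and $S$ are the expected ranks in period two. The position $Y$ of the second-period partner of man $x$ satisfies
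\begin{equation}\label{eq:Y}
Y\le z\iff a(x)-b(z)\le B(z)-A(x).
\end{equation}
His \emph{gain} from signing with $y$ is $P=y-\psi^{-1}(\E\psi(Y))$, and her gain $Q$ is defined symmetrically. The pair blocks if and only if $\Gamma=\min(P,Q)>0$. By \eqref{eq:Y}, deleting a pair that is below $(x,y)$ on both sides weakly raises both gains, and deleting one above weakly lowers them. By Taylor's formula,
\begin{equation}\label{eq:CE}
P=y-\E Y+O(\operatorname{Var}Y/N).
\end{equation}

We use a scale $h\to\infty$ in one of two settings.
\begin{itemize}
\item \emph{Global:} $k\ge n^{1/4}$ and $h=\sqrt k$. The \emph{zone} is $[0,N]$.
\item \emph{Local:} $\rho\to0$ and $h^2=o(k)$. The zone is $[0,Jh^2]$, with the constant $J$ so large that all positions under study are well inside it.
\end{itemize}
Set $\lambda=\rho h$. The notation $\tO$ hides fixed powers of $\log h$. A quantity is \emph{negligible} if it is $O(h^{-C})$ for every $C$, and an event is \emph{overwhelming} if its complement has negligible probability.

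By Bernstein's inequality and a union bound over integer endpoints, with overwhelming probability every interval $I$ of the zone contains
\[
\rho|I|+O\big((1+\sqrt{\rho|I|})\log^2h\big)
\]
incumbents of each side. Call such a market \emph{regular}. Regularity survives adding or deleting boundedly many pairs. It gives $S(z)-S(y)=z-y+\tO(1+\sqrt{\rho|z-y|})$ in the zone.

Similarly, with overwhelming probability $a(z)$ and $b(z)$ are within $h\log h$ of $(1-\rho)z$ throughout the zone. Partners have equal realized ranks, so in a regular market or any submarket of one,
\begin{equation}\label{eq:conc}
|S(Y)-R(x)|\le2h\log h\quad\text{with overwhelming probability.}
\end{equation}
Events of negligible probability may be dropped from expectations over the entrants. In the global setting this is because $N\le2h^8$. In the local setting, for a man at $x\le jh^2$, both his rank and $Y$ exceed $(j+1)h^2+t$ with probability at most $Ce^{-c(h^2+t)}$.

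We also use the Berry--Esseen and local limit bounds for a sum $X$ of independent Bernoulli variables with variance $s^2$ \citep[see][]{Pitman}. For all integers $j$, with $t=(j-\E X)/s$ and $C$ absolute,
\[
|\Pr(X\le j)-\Phi(t)|\le C/s,\qquad |\Pr(X=j)-\phi(t)/s|\le C/s^2 .
\]
They apply to $a(x)+k-b(z)$.

Define $\beta(y)=\sum_{y'}K\big((y'-y)/\sigma(y)\big)$, summing over the incumbent women with $|y'-y|\le\sigma(y)\log h$. Define $\alpha(x)$ in the same way from the men.

\begin{lemma}\label{lem:gain}
In a regular market, let $(x,y)$ be a pair in the zone with $\sigma:=\sigma(y)\ge h^{3/4}$ and $|\Delta|\le\sigma$. Then $\sigma(x)=\sigma+\tO(1)$, and
\[
P=\Delta+\beta(y)+\tO(1+\Delta^2/\sigma),\qquad Q=-\Delta+\alpha(x)+\tO(1+\Delta^2/\sigma).
\]
At any point $y$ of the zone with $\sigma(y)\ge h^{3/4}$, we have $\beta(y)=\tO(1+\sqrt\lambda)$, and $\beta(y')-\beta(y)=\tO(1+\sqrt{\rho|y'-y|})$ for $|y'-y|\le\sigma(y)$. The same holds for $\alpha$.
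\end{lemma}

\begin{proof}
Let $d=\min(y,N-y)$, so that $(1-\rho)d\asymp\sigma^2$. Regularity between $y$ and the nearer end gives $S(y)-R(y)=\tO(1+\sqrt{\rho d})$. Hence
\begin{equation}\label{eq:offset}
x-y=\tO\big(1+|\Delta|+\sqrt{\rho d}\big).
\end{equation}
So $(1-\rho)|x-y|=\tO(\sigma)$. Since $\sigma(\cdot)^2$ is $2(1-\rho)$-Lipschitz, $\sigma(x)=\sigma+\tO(1)$. In the window $|z-y|\le\sigma\log h$, the variance of $a(x)-b(z)$ is likewise $\sigma^2+\tO(\sigma)$. Thus, for all integers $j$,
\begin{equation}\label{eq:BE}
\Pr\big(a(x)-b(z)\le B(z)-A(x)+j\big)=\Phi\Big(\frac{S(z)-R(x)+j}{\sigma}\Big)+\tO(1/\sigma).
\end{equation}

For $z=y+\sigma t$ in the window, write $S(z)-R(x)=\sigma t+\Delta+r(t)$, where
\[
r(t)=B(y+\sigma t)-B(y)-\rho\sigma t=\tO(1+\sqrt{\rho\sigma}).
\]
By Bernstein's inequality $Y$ lies in the window with overwhelming probability, so the error in \eqref{eq:CE} is $\tO(1)$. Now $y-\E Y=\int(\Pr(Y\le z)-\ind\{z\ge y\})\,dz$. Substitute \eqref{eq:BE} and expand $\Phi$ around $t$. The term of order zero vanishes by symmetry, and we get
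\[
P=\Delta+\int_{|t|\le\log h}\phi(t)r(t)\,dt+\tO(1+\Delta^2/\sigma).
\]
Integrating one woman at a time shows that the integral is $\beta(y)$ up to a negligible error. This representation and regularity give the bound on $\beta$. They also give its continuity estimate, since moving $y$ to $y'$ moves $y+\sigma(y)t$ by at most $2|y'-y|$. The formula for $Q$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:density}
Label the incumbents independently of their types. The expected ranks in $\M$ of any $j$ labeled incumbents have joint density at most $k^{-j}$.
\end{lemma}

\begin{proof}
Fix the other incumbents. The map from the $j$ positions to the $j$ expected ranks is injective and piecewise affine, with Jacobian $(k/N)^j$. The positions have density $N^{-j}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}, Part (2)}

Since $\delta$ is arbitrary, it suffices to reach length $(1-2\delta-o(1))n$. Constants may depend on $\delta$.

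\subsubsection{Few entrants: $k\le n^{1/4}$}

Let $u_i,v_i\in[0,1]$ be the quantiles of the $i$th lowest man and woman, with $u_i=v_i=1$ for $i>n$. With high probability the following hold on both sides:
\begin{itemize}
\item all gaps are at most $g=2\log n/n$;
\item $|v_i-i/n|\le\sqrt i\,\log n/n$ for $i\ge\sqrt n$;
\item $v_i-v_s\ge(i-s)/2n$ whenever $i-s\ge\log^2n$.
\end{itemize}

Suppose that exactly the couples $s,\dots,i-1$ have left, where $\sqrt n\le s\le i\le(1-\delta)n$. Write $a,b$ for the numbers of entrants below man $i$ and woman $i$, and put $\omega=\min(1,kv_i)$. The man's partner has quantile at most $v_{i+a}$. Since $\E(a-1)^+\le\min(ku_i,k^2u_i^2)$, his expected upside is at most
\[
C\omega\,(v_{i+1}-v_i+kv_ig).
\]

If $u_i=v_i$, then $\Pr(a<b)=\frac12\Pr(a\ne b)\ge c\omega$. Restoring the true $u_i$ changes this probability by at most $k|u_i-v_i|=o(\omega)$. So $\Pr(a<b)\ge c_1\omega$ for some $c_1\in(0,1)$. Let $g'=\min(v_i-v_{s-1},\,c_1\omega/2k)$. An entrant woman falls in $(v_i-g',v_i)$ with probability at most $c_1\omega/2$. If none does and $a<b$, his partner's quantile is at most $v_i-g'$. His expected downside is therefore at least $c\omega g'$.

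As $\omega/k\ge n^{-1/2}/2$ is much larger than $kg$, he prefers to sign whenever
\begin{equation}\label{eq:small}
v_i-v_{s-1}>C_1(v_{i+1}-v_i+kv_ig),
\end{equation}
for a suitable constant $C_1$.

Represent the gaps as $v_i-v_{i-1}=E_i/\sum_{j\le n+1}E_j$ with independent standard exponentials $E_j$. The event
\[
E_s+\dots+E_i>2C_1(E_{i+1}+1)\qquad\text{for all }s\le i<s+\log^2n
\]
has probability bounded below. Indeed, $\inf_{i\ge s}\big(E_{s+1}+\dots+E_i-2C_1(E_{i+1}+1)\big)$ is almost surely finite and is independent of $E_s$. Disjoint blocks are independent, as are the two sides. So with high probability the event holds on both sides for some $s\in[\sqrt n,2\sqrt n]$.

Take this $s$. For $i\le3\sqrt n$ we have $kv_ig=o(1/n)$. Then \eqref{eq:small} follows from the event when $i<s+\log^2n$, and from $v_i-v_s\ge\log^2n/2n$ otherwise. For $i>3\sqrt n$ the left side of \eqref{eq:small} is at least $n^{-1/2}/2$, and the right side is $O(n^{-3/4}\log n)$. The same holds for the women's incentives. So couples $s,s+1,\dots,\lfloor(1-\delta)n\rfloor$ form a cascade.

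\subsubsection{Many entrants: $n^{1/4}\le k\le n^{4/3-\epsilon}$}

Use the global setting. There is a fixed $\kappa\in(0,1/8)$ with $\rho\lambda\ge h^{8\kappa}$, and hence $\sqrt\lambda\ge h^{4\kappa}$. We work at distance at least $\delta N/2$ from the ends, where $\sigma\asymp h$. Here ``rank'' means expected rank in $\M$. We divide intervals of ranks into \emph{cells} of some length $d$ and pair agents within cells in increasing order. The resulting pairs ascend and satisfy $|\Delta|\le d$.

Two facts hold with overwhelming probability.
\begin{enumerate}
\item[(a)] For every integer $d\in[2,2/\rho]$, every interval of ranks with integer endpoints and length $\ell\ge h^{1-\kappa}$ has at least $c\rho^2d\ell$ cells that contain both a man and a woman.
\item[(b)] There are points $x_0=\delta N+\tO(h)$ and $y_0$ with $\Delta(x_0,y_0)=\tO(\sqrt\lambda)$ and $\alpha(x_0),\beta(y_0)\ge\sqrt\lambda$.
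\end{enumerate}
To prove them we may replace the incumbents by independent Poisson processes of rate $\rho$. Conditioning on $n$ points of each side in $[0,N]$ multiplies probabilities by at most $O(n)$.

For (a), consecutive ranks on a side then differ by one plus an exponential variable of rate $\rho/(1-\rho)$. Given the earlier cells, a cell contains both a man and a woman with probability at least $(1-e^{-\rho(d-1)})^2\ge c\rho^2d^2$. Since $\rho^2d\ell\ge h^{7\kappa}$, a Chernoff bound and a union bound give (a).

For (b), put $x_i=\delta N+3ih\log h$ for $1\le i\le\log^2h$. For each integer $s$ with $|s|\le\delta N/2$, the events $\{\alpha(x_i)\ge\sqrt\lambda,\ \beta(x_i+s)\ge\sqrt\lambda\}$ are independent across $i$. Their probabilities are bounded below, by the central limit theorem. So with overwhelming probability, for every $s$ one of them occurs. Choose $s$ with $\Delta(x_1,x_1+s)=\tO(1)$. Regularity gives $\Delta(x_i,x_i+s)=\tO(\sqrt\lambda)$ for all $i$, proving (b).

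\medskip\noindent\emph{Starting.} Take an interval of ranks of length $\lceil h^{1-\kappa}\rceil$ starting at $\lceil R(x_0)\rceil$, with $d=\lfloor\min(\sqrt\lambda/4,2/\rho)\rfloor$. By Lemma~\ref{lem:gain}, $\alpha,\beta\ge\sqrt\lambda/2$ for its agents, and every pair within a cell blocks in $\M$. Departures below only raise gains. So (a) gives an ascending cascade of length at least
\[
c\sqrt\lambda\,h^{-\kappa}\min(\rho\lambda,\sqrt\lambda)\ge\sqrt\lambda\,h^{2\kappa}.
\]

\noindent\emph{Continuing.} Suppose that an ascending cascade has used only ranks below $s$, and has at least $M$ pairs with ranks in $[s-h,s)$, where $\sqrt\lambda\,h^{2\kappa}\le M\le\lambda$. We claim that any ascending sequence of pairs with ranks in $[s,s+h)$ and $|\Delta|\le Mh^{-\kappa}$ continues it.

By Lemma~\ref{lem:gain}, the gains of such a pair $(x,y)$ in $\M$ are $o(M)$ in absolute value. The previous departures raise $B(z)-A(x)$ by the number of departed women above $z$. This number is nonnegative everywhere, and it is at least $M$ for $z\le y-3h$. By \eqref{eq:BE}, $\Pr(Y\le z)$ rises by at least $cM/h$ throughout $[y-4h,y-3h]$. So $P$ rises by at least $cM$, as does $Q$. This proves the claim.

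Apply the claim to consecutive intervals of length $\lfloor h\rfloor$, with $d=\lfloor\min(Mh^{-\kappa},2/\rho)\rfloor$. By (a), each step replaces $M$ by at least $c\min(h^{7\kappa}M,\lambda)$. After boundedly many steps we may take $M=c_2\lambda$, for a constant $c_2\in(0,1/2)$.

From then on use $d=\lfloor c_2\lambda h^{-\kappa}\rfloor$. Now $\rho d\ge h^{6\kappa}$, so by regularity every cell has $(1+o(1))\rho d$ agents of each side. We pair off as many as possible. Each interval yields $(1-o(1))\lambda\ge M$ pairs, so the claim applies again. Continuing up to rank $(1-\delta)N$ gives $(1-2\delta-o(1))n$ pairs. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}, Part (3)}

Call an early matching $\mu$ \emph{admissible} if each $e\in\mu$ blocks in $\M-\nu$ for some $\nu\subseteq\mu\setminus\{e\}$. Cascades and pairwise stable early matchings are admissible.

\begin{lemma}\label{lem:local}
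In either setting, suppose $\rho^2h\le h^{-\kappa}$ for a fixed $\kappa\in(0,1/2]$. There is a deterministic $D=\tO(1+\sqrt\lambda)$ such that the following holds with overwhelming probability. In every admissible matching, every pair with a member in $[0,3h^2]$ has $|\Delta|\le D$, where $\Delta$ is computed in $\M$.
\end{lemma}

\begin{proof}
Note that $\rho\le h^{-1/2}$. We assume that $\M$ is regular.

\emph{An identity.} Consider a man $x$ in the zone, in any submarket, and let $r=A(x)+a(x)$ be his realized rank. Remove one specified entrant woman. Let $Y'$ be the position of the $r$th lowest remaining woman, or $N$ if there is none. The removed woman is among the $r$ lowest exactly when she lies below $Y'$, which is independent of her. Hence $\E b(Y)=(1-\rho)\E Y'$. Taking expectations in $r=B(Y)+b(Y)$ gives
\begin{equation}\label{eq:identity}
R(x)-\E S(Y)=(1-\rho)\,\E(Y'-Y)=\tO(1).
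\end{equation}
The last step holds because no entrant woman lies strictly between $Y$ and $Y'$, and gaps between entrants in the zone are $\tO(1)$ with overwhelming probability.

\emph{A count.} With overwhelming probability, the following holds in $\M$ for all $1\le d=O(h^2)$ and all intervals of ranks of length $h+d$ in the zone:
\begin{equation}\label{eq:count}
\#\{\text{men in the interval who have a woman with }|\Delta|\le d\}=\tO\big(1+(\rho+\rho^2h)d\big).
\end{equation}
If $\rho d\ge1$, this follows from regularity. Otherwise condition on the men. The set $\Sigma$ of ranks within $d$ of the men in the interval has measure $\tO(d+\rho hd)$. By Lemma~\ref{lem:density} it contains $j$ or more women with probability at most $(n|\Sigma|/k)^j/j!$. So with overwhelming probability it contains $\tO(1+\rho^2hd)$ women, and each is within $d$ of only $\tO(1)$ men. A union bound over integer parameters proves \eqref{eq:count}.

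\emph{The contraction.} Fix an admissible $\mu$. Let $d_j$ be one plus the largest $|\Delta|$ among its pairs with a member in $[0,jh^2]$, and let $d_j=1$ if there are none. The zone holds $o(h^2)$ incumbents. So by \eqref{eq:Y}, in any submarket an agent above $(j+1)h^2$ rejects every partner below $jh^2$. Hence $d_j=O(h^2)$ for bounded $j$.

Let $(x,y)\in\mu$ have a member in $[0,jh^2]$ and block in $\M-\nu$, where $\nu\subseteq\mu$. Let $Y$ be the man's partner in $\M-\nu$, and write $R',S'$ for the ranks there. With overwhelming probability $Y\le(j+2)h^2$. Put $d=d_{j+2}$ and
\[
S'(Y)-R'(x)=S(Y)-R(x)+\ell .
\]
Only pairs $(x',y')\in\nu$ with $x'\le x,\ y'>Y$ or with $x'>x,\ y'\le Y$ contribute to $\ell$, and each contributes $\pm1$. Such a pair has $|\Delta|\le d$, and therefore
\[
|R(x')-R(x)|\le d+|S(Y)-R(x)| .
\]
Regularity gives $\ell=\tO(1+\rho d+\rho|S(Y)-R(x)|)$. Combining this with \eqref{eq:conc} for $\M-\nu$ gives $S(Y)-R(x)=\tO(h+d)$. Now \eqref{eq:count} improves the bound to $\ell=\tO(M)$, where $M=1+h^{-\kappa}d$.

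Choose a point $y^*$ with $|S(y^*)-R(x)|\le1$. With overwhelming probability $Y-y^*=\tO(h+M)$, and so by regularity
\[
S'(Y)-R'(x)=Y-y^*+\tO(M+\sqrt\lambda).
\]
Take expectations and apply \eqref{eq:identity} in $\M-\nu$. We get $\E Y=y^*+\tO(M+\sqrt\lambda)$. The error in \eqref{eq:CE} is $\tO((h+M)^2/N)=\tO(M)$. Since the man gains from signing, $y\ge y^*-\tO(M+\sqrt\lambda)$, and thus $\Delta\ge-\tO(M+\sqrt\lambda)$. The woman's incentive gives the opposite bound. Therefore
\[
d_j=\tO\big(1+\sqrt\lambda+h^{-\kappa}d_{j+2}\big).
\]
Iterating $\lceil2/\kappa\rceil$ times from the bound $O(h^2)$ gives $d_3=\tO(1+\sqrt\lambda)$.
\end{proof}

If $k\ge n^{4/3+\epsilon}$, the lemma applies in the global setting, where $[0,3h^2]$ contains every position. By Lemma~\ref{lem:density}, the expected number of pairs with $|\Delta|\le D$ is at most $2Dn^2/k=n\,\tO(\rho+\rho\sqrt\lambda)$. This is $o(n)$, since $\rho\sqrt\lambda=\sqrt{\rho\cdot\rho^2h}\le h^{-1/4}$. Markov's inequality proves part (3). \qed

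\subsection{Proof of Theorem~\ref{thm:chaos}}

We work in either setting under the assumption $\rho=O(h^{-3/4})$. Lemma~\ref{lem:local} applies. Enlarge its $D$ by a power of $\log h$ so that the $\tO(1+\sqrt\lambda)$ terms in Lemma~\ref{lem:gain} are $o(D)$. We still have $D=\tO(1+\sqrt\lambda)=\tO(h^{1/8})$.

Put $W=h\log^2h$ and $\eta=h^{-1/3}$. Let $\Omega$ be $[0,N]$ in the global setting and $[0,h^2]$ in the local one, and let $\Omega'=\{z\in\Omega:\sigma(z)\ge h^{4/5}\}$. By \eqref{eq:offset}, a pair with $|\Delta|\le2D$ and a member in $\Omega'$ satisfies
\begin{equation}\label{eq:close}
|x-y|=\tO(D+\sqrt\rho\,\sigma(y))\le\eta\,\sigma(y).
\end{equation}

\subsubsection{Reduction to cycles}

A \emph{candidate} is a pair with $|\Delta|\le D$ in $\M$. Link two candidates if the expected ranks of their men differ by at most $W$, and call the connected components \emph{clusters}. Candidates that share an agent are linked.

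Suppose a cluster consists of two disjoint pairs $e_1,e_2$, with $e_1$ lower on both sides. Let $\Gamma_i$ be the smaller gain of $e_i$ in $\M$, and let $\Gamma_i'$ be its value after the other pair is deleted. Then $\Gamma_1'\le\Gamma_1$ and $\Gamma_2\le\Gamma_2'$. The cluster is a \emph{cycle} if
\begin{equation}\label{eq:cycle}
\Gamma_1'\le0<\Gamma_1\qquad\text{and}\qquad\Gamma_2\le0<\Gamma_2'.
\end{equation}
Let $T$ be the number of cycles with all four agents in $\Omega'$.

\begin{lemma}\label{lem:cluster}
With high probability the following hold. If $T>0$, the realization is chaotic. In the global setting, if $T=0$ then a pairwise stable early matching exists, and it is unique if in addition no two candidates share an agent.
\end{lemma}

\begin{proof}
\emph{Clusters are small.} By Lemma~\ref{lem:density}, the expected number of tree-like configurations meeting $\Omega$ is bounded by a product of factors:
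\begin{itemize}
\item $O(\rho h^2)=O(h^{5/4})$ for the first man;
\item $O(\rho D)=\tO(h^{-5/8})$ for each further agent within $O(D)$ ranks of an earlier one;
\item $O(\rho W)=\tO(h^{1/4})$ for each further agent attached only by a link.
\end{itemize}
Three candidates always form a forest on their agents. So the expected number of connected triples meeting $\Omega$ is $\tO(h^{5/4+1/2-15/8})=o(1)$.

Two disjoint candidates that are ordered differently on the two sides have men within $2D$ ranks. Their expected number is $\tO(h^{5/4-15/8})=o(1)$. The expected number of linked disjoint candidates with an agent in $\Omega\setminus\Omega'$ is $O(\rho h^{8/5}\cdot\rho W\cdot(\rho D)^2)=\tO(h^{-3/20})$. We may assume that none of these configurations occurs.

\emph{Clusters are separated.} Let $(x,y)$ belong to a cluster meeting $\Omega$, from which the other pair may have been deleted. Now delete any disjoint candidates of other clusters, and any pairs with both members above $3h^2$. This leaves $B(z)-A(x)$ unchanged wherever $|S(z)-R(x)|\le W/2$. By \eqref{eq:Y} and \eqref{eq:conc}, it leaves $Y$ unchanged with overwhelming probability. So the gains of $(x,y)$ change negligibly, uniformly over the deleted sets.

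\emph{Gains are not too small.} Fix all positions except that of woman $y$. Since $Y$ is an order statistic, $\E\psi(Y)$ is Lipschitz in $y$, and almost everywhere
\begin{equation}\label{eq:derivative}
\frac{\partial}{\partial y}\E\psi(Y)=\psi'(y)\Pr(Y=y),\qquad \Pr(Y=y)\le\max_j\Pr(a(x)=j).
\end{equation}
With high probability no incumbent is within distance one of an end. For other $x$ the maximum is at most $1-c$. Then $\psi(y)-\E\psi(Y)$ increases at rate at least $c/N$, and the set of $y$ with $|P|\le h^{-20}$ has measure $O(h^{-20})$. Take a union bound over pairs and quadruples of agents in the zone. With high probability all gains there exceed $h^{-20}$ in absolute value, both in $\M$ and after one other pair in the zone is deleted. Negligible changes therefore do not affect their signs.

\emph{Solving the clusters.} A \emph{solution} of a cluster is a set $\nu$ of disjoint candidates in it such that each $e\in\nu$ blocks in $\M-(\nu\setminus\{e\})$, and none of its candidates blocks in $\M-\nu$. By Lemma~\ref{lem:local} and the last two paragraphs, every pairwise stable matching restricts to a solution of each cluster meeting $\Omega$.

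Conversely, in the global setting let $\mu$ be a union of solutions, one per cluster. Its pairs satisfy the first stability condition, and no candidate blocks in $\M-\mu$. If another pair $e$ blocked there, $\mu\cup\{e\}$ would be admissible, contrary to Lemma~\ref{lem:local}. So the stable matchings are exactly these unions.

A single candidate has exactly one solution. Two candidates sharing an agent have at least one: select one that blocks in $\M$, if there is one, and otherwise select neither. Finally, consider two disjoint candidates. If $\Gamma_i$ and $\Gamma_i'$ have the same sign for some $i$, the status of $e_i$ is forced and determines that of the other pair. This gives exactly one solution. Otherwise \eqref{eq:cycle} holds, and each of the four selections fails.
\end{proof}

\subsubsection{Counting cycles}

\begin{lemma}\label{lem:external}
In a regular market, let $e_1,e_2$ be pairs in $\Omega'$ with $|\Delta|\le2D$, at distance $O(W)$, and with $e_1$ lower on both sides. Let $u_i$ be the position of either member of $e_i$, and put $t=(u_2-u_1)/\sigma(u_1)$. Deleting $e_1$ raises both gains of $e_2$ by $\bPhi(t)+O(\eta)$. Deleting $e_2$ lowers both gains of $e_1$ by $\bPhi(t)+O(\eta)$.
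\end{lemma}

\begin{proof}
Write $e_i=(x_i,y_i)$ and $\sigma=\sigma(y_2)$. Deleting $e_1$ raises $B(z)-A(x_2)$ by one for $z<y_1$ and leaves it unchanged elsewhere. For $z<y_1$, therefore, $\Pr(Y\le z)$ rises by a single point probability of $a(x_2)-b(z)$. In the window $|z-y_2|\le\sigma\log h$, the local limit bound and regularity show that this probability is
\[
\sigma^{-1}\phi\big((z-y_2)/\sigma\big)+\tO(D/\sigma^2).
\]
The contribution from outside the window is negligible. Inside it, $\psi'$ is constant up to a factor $1+\tO(1/h)$. Integrating, $P$ rises by $\bPhi((y_2-y_1)/\sigma)+\tO(D/\sigma)$. This is $\bPhi(t)+O(\eta)$, by \eqref{eq:close} and because $\sigma(u_1)/\sigma=1+\tO(h^{-3/5})$. Deleting $e_2$ lowers $B(z)-A(x_1)$ by one exactly for $z\ge y_2$, and the same computation applies.
\end{proof}

Fix a regular market, which we call the \emph{background}, and let $\xi=\alpha+\beta$ be computed in it. Let $P^\circ,Q^\circ$ be the gains of a pair $(x,y)$ when it alone is added, and let $\Gamma^\circ$ be their minimum.

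\begin{lemma}\label{lem:insert}
Fix $x=u\in\Omega'$. The following hold uniformly, and also with the sides exchanged.
\begin{enumerate}
\item[(a)] For any interval $I\subseteq[-D/2,D/2]$, the set of $y$ with $P^\circ\in I$ has measure $(1+o(1))|I|$, and $|\Delta|\le2D/3$ on it.
\item[(b)] If $\lambda$ is at least a fixed positive power of $h$, there is $\zeta$ with $2\le\zeta=o(\sqrt\lambda)$ such that $|P^\circ+Q^\circ-\xi(u)|\le\zeta$ whenever $|\Delta|\le2D$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:derivative}, $P^\circ$ is Lipschitz in $y$ with derivative $1-O(1/\sigma(u))$. Also $\Delta$ increases in $y$ with jumps of size one, and Lemma~\ref{lem:gain} gives $P^\circ=\Delta+o(D)$ when $|\Delta|\le2D$. This proves (a).

For (b), add the two formulas of Lemma~\ref{lem:gain} and replace $\beta(y)$ by $\beta(u)$. By \eqref{eq:close}, the total error is $\tO(1+\sqrt{\eta\lambda})$.
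\end{proof}

\begin{lemma}\label{lem:poisson}
If $c_0\rho^4\int_\Omega\sigma(u)\,du\to\theta<\infty$, then $T$ converges in distribution to a Poisson variable with mean $\theta$.
\end{lemma}

\begin{proof}
Fix $j\ge1$. Label $2j$ disjoint pairs, and let the other incumbents be the background. Distinct cycles share no agent. So the factorial moment $\E[T(T-1)\cdots(T-j+1)]$ is $(1+o(1))\rho^{4j}$ times the expected volume of the positions at which $(e_1,e_2),\dots,(e_{2j-1},e_{2j})$ are cycles in $\Omega'$, each listed with its lower pair first. Irregular backgrounds contribute negligibly.

The \emph{anchor} $u_i$ of $e_i$ is its man's position if $P^\circ\le Q^\circ$, and its woman's position otherwise. Put $t_i=(u_{2i}-u_{2i-1})/\sigma(u_{2i-1})$. By the separation of clusters and Lemma~\ref{lem:external}, condition \eqref{eq:cycle} for the $i$th cycle is
\begin{equation}\label{eq:intervals}
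\Gamma^\circ(e_{2i-1})\in(-\bPhi(t_i),0],\qquad \Gamma^\circ(e_{2i})\in(0,\bPhi(t_i)],
\end{equation}
up to moving the endpoints by $O(\eta)$. Necessarily $t_i\ge-O(\eta)$ and $u_{2i}-u_{2i-1}=O(W)$.

Fix the anchors, and for each pair the side on which it is anchored. There are four choices of sides per cycle. By Lemma~\ref{lem:insert}(a), the other coordinate of each pair satisfies \eqref{eq:intervals} on a set of measure at most $(1+o(1))\bPhi(t_i)+O(\eta)$. The terms containing $\eta$ contribute $o(1)$ in total, since $\rho^4h^2W\eta\to0$. Taking $j=1$ gives $\E T\le C\rho^4\int_\Omega\sigma+o(1)$, which settles the case $\theta=0$.

Now let $\theta>0$, so that $\lambda\asymp h^{1/4}$. By Lemma~\ref{lem:insert}(b), the requirement that the anchored side have the smaller gain holds automatically if $\xi>2\zeta$ at the anchor. It fails if $\xi<-2\zeta$. The factorial moment is therefore at most
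\begin{equation}\label{eq:moment}
\rho^{4j}\int_{\Omega'^j}\int_{[0,\infty)^j}\Pr\big(\xi(u_l)\ge-2\zeta\text{ for all }l\le2j\big)\prod_{i=1}^j4\bPhi(t_i)^2\sigma(u_{2i-1})\,dt_i\,du_{2i-1}+o(1).
\end{equation}

For a lower bound, fix a large $L$. Keep only $t_i\in[1/L,L]$, and anchors $u_{2i-1}$ at distance at least $h^2/L$ from each other and from the ends of $\Omega$. Require $\xi(u_l)>2\zeta$ for every $l$, and also:
\begin{itemize}
\item no background agent has rank within $3D$ of $R(u_l)$ or $S(u_l)$;
\item no background pair with $|\Delta|\le2D$ has its man within distance $3W$ of $u_l$.
\end{itemize}
For fixed anchors, these two extra requirements fail with probability $O(\rho D+\rho^2WD)=o(1)$. When they hold, the positions supplied by Lemma~\ref{lem:insert}(a) make each $(e_{2i-1},e_{2i})$ a complete cluster, correctly ordered. Condition \eqref{eq:intervals}, with the intervals shrunk by $O(\eta)$, makes it a cycle. Up to $o(1)$, we obtain the lower bound \eqref{eq:moment} on the restricted domain, with $\xi>2\zeta$ in place of $\xi\ge-2\zeta$.

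Finally, fix the $t_i$ and distinct interior values of $u_{2i-1}/h^2$. The vector $(\xi(u_l))_l$ is a sum of independent, bounded, centered vectors, one per background agent. Its variances are $(2+o(1))v_0\rho\sigma(u_l)\asymp\lambda\to\infty$. Its correlations tend to $\gamma(t_i)$ within the $i$th cycle and to zero across cycles. By the central limit theorem and the bivariate normal orthant formula, the probabilities in both bounds tend to
\[
\prod_{i=1}^j\Big(\frac14+\frac{\arcsin\gamma(t_i)}{2\pi}\Big).
\]
Use dominated convergence and let $L\to\infty$. The $j$th factorial moment tends to $\theta^j$ for every $j$, which proves the lemma.
\end{proof}

\subsubsection{Completing the proof}

By passing to subsequences, assume that $n^4/k^{5/2}\to\tau\in[0,\infty]$.

If $\tau<\infty$, use the global setting. Then $\rho^4h^3\to\tau$ and $\int_0^N\sigma=N\sqrt{2k}\,\pi/8$, so $\theta=c_*\tau$. By Lemmas~\ref{lem:cluster} and~\ref{lem:poisson}, a stable matching exists with probability tending to $e^{-c_*\tau}$.

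If $\tau=\infty$, fix $L$ and put $h=L\rho^{-4/3}$. Then $h\to\infty$ because $k/n\to\infty$, and $h^2=o(k)$ because $\tau=\infty$. The local setting applies, with $\sigma(u)\sim\sqrt{2u}$ and $\theta=\frac{2\sqrt2}{3}c_0L^3$. By the same two lemmas, a stable matching exists with probability at most $e^{-\theta}+o(1)$. As $L$ is arbitrary, this probability tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:unraveling}}

We use the global setting and the notation of the preceding proof.

\subsubsection{Part (1)}

Here $\lambda$ is at least a fixed positive power of $h$, and $\rho^4h^3$ is at most a fixed negative power. The expected number of pairs of candidates sharing an agent is $O(\rho h^2(\rho D)^2)=\tO(\rho^4h^3)=o(1)$. Also $T=0$ with high probability. Lemma~\ref{lem:cluster} gives existence and uniqueness.

Let $X$ count the candidates that block in $\M$ and have their man in $\Omega'$. The size of the stable matching differs from $X$ only through linked candidates and candidates with their man outside $\Omega'$. Since $\rho^2h^2D=\tO(\lambda^{5/2})$, the expected number of linked pairs of candidates is $\tO(\lambda^{5/2}h^{-3/8})$. The expected number of candidates outside $\Omega'$ is $\tO(\lambda^{5/2}h^{-2/5})$. Both are $o(\lambda^{5/2})$.

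Fix a regular background and a man at $u\in\Omega'$. By Lemma~\ref{lem:insert}(b), the pair $(u,y)$ blocks when $0<P^\circ<\xi(u)$, up to an error of $\zeta$ in the upper limit. By Lemma~\ref{lem:insert}(a), such $y$ have measure $(1+o(1))\xi(u)^++O(\zeta)$. The central limit theorem and the bound $\E\xi(u)^2=O(\lambda)$ now give
\[
\E X\sim\rho^2\int_{\Omega'}\E\,\xi(u)^+du\sim\rho^2\int_0^N\sqrt{v_0\rho\,\sigma(u)/\pi}\;du\sim c_u\lambda^{5/2}.
\]

In $\E X^2$, equal or linked candidates contribute $O(\lambda^{5/2})$. Two unlinked candidates affect each other's gains negligibly. Inserting two pairs shows that these contribute at most
\[
\rho^4\int_{\Omega'}\int_{\Omega'}\E\big[\xi(u)^+\xi(u')^+\big]\,du\,du'+o(\lambda^5).
\]
At distinct scaled positions, $\xi(u)/\sqrt\lambda$ and $\xi(u')/\sqrt\lambda$ are asymptotically independent and have bounded fourth moments. Hence $\E X^2\le(1+o(1))(\E X)^2$. Chebyshev's inequality and $\lambda^{5/2}\sim(n^2/k)^{5/4}$ finish the proof.

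\subsubsection{Part (2)}

Now $D=\tO(1)$, and the expected number of candidates is at most $2Dn^2/k\to0$. By Lemma~\ref{lem:local}, with high probability the empty matching is the only admissible one. A single pair that blocks in $\M$ would be admissible, so there is none. The empty matching is therefore stable, and no other matching is. \qed

\end{document}
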